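# Squared Wasserstein-2 Distance between Scalar Elliptic SDEs with Measurable Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the Wasserstein-2 ($W_2$) distance between the path laws of two scalar stochastic differential equations (SDEs) whose coefficients are only measurable in space and time. The equations share an initial law, their drifts are bounded, and their diffusion coefficients take values in $[1,K]$. For the $L^2$ norm on paths, we prove that $W_2$ is at most a constant times the square root of the uniform coefficient error, and that the exponent $1/2$ cannot be raised above $1/2+4/(K-1)$. If the error is measured in $L^q$ along trajectories, the best Hölder exponent is $\min\{1,q/K\}$ up to absolute constant factors. For $K>3$, no linear bound holds uniformly over this class. Our lower bounds already hold for the smaller time-decoupled distance.

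**Keywords:** Wasserstein distance, stochastic differential equation, measurable coefficients, maximal coupling, homogenization

## 1. Introduction

A scalar diffusion model has the form
$$
dX(t)=f(X(t),t)\,dt+\sigma(X(t),t)\,dB(t). \tag{1}
$$
Xia et al. (2024a) reconstruct $f$ and $\sigma$ by minimizing a squared $W_2$ distance between observed and simulated trajectories. They justify this loss by their Theorem 1, which bounds $W_2$ linearly in the $L^2$ and $L^4$ coefficient errors along trajectories. Its constant contains moments of an exponential functional of $\partial_xf$ and $\partial_x\sigma$, so it gives no information for discontinuous or rapidly oscillating coefficients. Yet Eq. (1) has a unique law whenever its coefficients are bounded and measurable and $\sigma$ is bounded away from zero (Stroock and Varadhan, 1979). We ask how much of the bound survives when ellipticity replaces regularity.

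Known pathwise bounds drive both equations with the same Brownian motion. Xia et al. (2024b) treat Lipschitz jump-diffusions in this way. Galeati and Ling (2023) allow singular drifts and Sobolev diffusion coefficients. In one dimension, the method of Yamada and Watanabe (1971) reaches $1/2$-Hölder diffusion coefficients; see Nakagawa and Suzuki (2026) for recent pathwise estimates that include stable noise. Birrell (2026) bounds the sensitivity of expectations and invariant measures.

Sharing the noise cannot work under ellipticity alone. Barlow (1982) found a Hölder continuous $\sigma$, bounded above and away from zero, for which Eq. (1) has no strong solution. A derivative-free modulus of continuity for the shared-noise coupling would produce one by mollification. For regular scalar equations, that coupling is already optimal among bicausal couplings (Backhoff-Veraguas et al., 2022). A time change gives a square-root bound in the uniform norm for autonomous driftless equations, but it does not apply when $\sigma$ depends on time. We know of no earlier rate for the path-space distance with measurable $\sigma(x,t)$.

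Our upper bound reveals the two paths at independent uniform times and makes them agree whenever possible. Coupling from coarse to fine scales goes back to Komlós et al. (1975). Successive maximal couplings appear in Marton (1996), and Alfonsi et al. (2014) used diffusion bridges to bound pathwise transport costs. The analytic input is the higher-integrability argument of Bojarski (1957) and Meyers (1963), applied to the heat operator.

Our lower bounds use two constructions. One is self-similar, like the counterexamples to parabolic Sobolev estimates of Krylov (2016). The other adapts to space-time the staircase laminates of Faraco (2003) and Astala et al. (2008).

## 2. Definitions and Outline

By rescaling, we take the time interval to be $[0,1]$ and the lower bound on $\sigma$ to be $1$. Let $\mathcal C(K,F)$ be the set of Borel pairs $(f,\sigma)$ on $\mathbb R\times[0,1]$ with
$$
|f|\le F,\qquad 1\le\sigma\le K .
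$$
Throughout, $X$ and $\hat X$ solve Eq. (1) with coefficients $(f,\sigma),(\hat f,\hat\sigma)\in\mathcal C(K,F)$ and a common, arbitrary initial law. Their path laws are $\mu,\hat\mu$, and their laws at time $t$ are $\mu(t),\hat\mu(t)$.

**Definition 1.** The path distance and the time-decoupled distance of Xia et al. (2024a) are
$$
W_2^2(\mu,\hat\mu)=\inf_\pi\mathbb E_\pi\int_0^1|X(t)-\hat X(t)|^2dt,\qquad
\tilde W_2^2(\mu,\hat\mu)=\int_0^1W_2^2\big(\mu(t),\hat\mu(t)\big)dt,
$$
where $\pi$ ranges over couplings of $\mu$ and $\hat\mu$. Thus $\tilde W_2\le W_2$. With $\delta=|f-\hat f|+|\sigma-\hat\sigma|$, the coefficient errors are
$$
\mathcal E_q=\Big(\mathbb E\int_0^1\delta(X(t),t)^q\,dt\Big)^{1/q}\quad(1\le q<\infty),\qquad \mathcal E_\infty=\|\delta\|_{L^\infty}.
$$

The two equations satisfy the same assumptions, so either can be regarded as the reconstruction.

**Definition 2.** The *stability exponent* $\alpha(q,K)$ is the supremum of the $\alpha\ge0$ with the following property: for every $F$ there is a constant $C$ such that
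$$
W_2(\mu,\hat\mu)\le C\,\mathcal E_q^{\,\alpha}
$$
for all coefficients in $\mathcal C(K,F)$ and all common initial laws. Replacing $W_2$ by $\tilde W_2$ defines $\tilde\alpha(q,K)$.

Neither exponent changes if only smooth coefficients with bounded derivatives are admitted (Appendix A). The exponents therefore describe which derivative-free bounds are possible in the smooth setting as well.

The paper has three results.

1. In Section 3 we prove $W_2^2\le C\mathcal E_q$ for $q\ge C_0K$, where $C_0$ is an absolute constant.
2. In Section 4 we determine both exponents up to absolute constant factors for all $q$ and $K>1$. For $q=\infty$ we determine them up to an additive error of $4/(K-1)$.
3. Also in Section 4, we rule out a linear bound for every $K>3$.

Section 5 describes the examples behind the lower bounds, and Section 6 lists what remains open. Proofs are in the appendices.

## 3. Squared $W_2$ distance for measurable coefficients

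**Theorem 1.** There is an absolute constant $C_0$ with the following property. For any two equations with coefficients in $\mathcal C(K,F)$ and a common initial law, there is a coupling of $\mu$ and $\hat\mu$ such that
$$
\mathbb E\int_0^1|X(t)-\hat X(t)|^m\,dt\le C(K,F,m)\;\mathcal E_q^{\,\min\{1,\;q/(C_0K)\}} \tag{2}
$$
for all $m\ge1$ and $q\in[1,\infty]$. In particular,
$$
W_2^2(\mu,\hat\mu)\le C(K,F)\big(\|f-\hat f\|_\infty+\|\sigma-\hat\sigma\|_\infty\big). \tag{3}
$$

The proof is in Appendix B. The two transition kernels are close in total variation after averaging over the terminal time, and revealing the paths at random times supplies this average. When the paths first disagree inside an interval, they have already been matched at its revealed endpoints. The disagreement is then confined to that interval, so no Gronwall argument along the paths is needed.

For $m=1$ and $q\geq C_0K$, Eq. (2) is a Lipschitz estimate. For $m=2$ it gives only a square root for $W_2$. We show next that this loss cannot be avoided.

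## 4. Lower bounds for the time-decoupled distance

For $K>1$, put
$$
\kappa(K)=\min\Big\{1,\ \frac12+\frac4{K-1}\Big\}.
$$

**Theorem 2.** For all $K>1$ and $q\in[1,\infty]$,
$$
\frac12\min\Big\{1,\frac q{C_0K}\Big\}\ \le\ \alpha(q,K)\ \le\ \tilde\alpha(q,K)\ \le\ \kappa(K)\min\Big\{1,\frac{2q}{K+1}\Big\}. \tag{4}
$$
The last inequality is witnessed by driftless equations with a deterministic starting point.

The proof is in Appendix C. For $q=\infty$, Eq. (4) gives
$$
\frac12\le\alpha(\infty,K)\le\frac12+\frac4{K-1}.
$$
Hence $1/2$ is exactly the largest exponent that is valid for every ellipticity ratio, and the power in Eq. (3) cannot be increased.

For fixed finite $q$, including the values $2$ and $4$ used by Xia et al. (2024a), the best exponent is positive and of order $1/K$. No Hölder exponent in these integrated errors is valid for all $K$.

In the uniform norm, Eq. (4) excludes a linear bound when $K>9$. A different example lowers this threshold.

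**Theorem 3.** If $K>3$, there is no constant $C$ such that
$$
\tilde W_2(\mu,\hat\mu)\le C\|\sigma-\hat\sigma\|_\infty
$$
for all driftless equations started at $0$ with $1\le\sigma,\hat\sigma\le K$. This remains true if $\sigma$ and $\hat\sigma$ are required to be smooth with bounded derivatives.

The proof is in Appendix D.

## 5. Examples

Both examples have $f=0$. The first creates a nearly empty region through which probability mass has to be transported.

**Example 1.** For $v\in[1,K^2]$, let $\mu_v$ be the law corresponding to
$$
\sigma_v(x,t)=\begin{cases}\sqrt v,& t\le\frac12,\\ K,& t>\frac12,\ x^2\le2K(1-t),\\ 1,& t>\frac12,\ x^2>2K(1-t).\end{cases} \tag{5}
$$
The shrinking fast region expels mass from a neighborhood of the origin. Changing $v$ changes how the mass is divided between the two sides. We show in Appendix C that for each $v$ there are a starting point $x_0$ and a constant $c>0$ such that
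$$
\tilde W_2(\mu_v,\mu_{\hat v})\ge c\,|v-\hat v|^{\kappa(K)} \tag{6}
$$
for all $\hat v\in[1,K^2]$ close to $v$.

The second example lets a rarely visited set control the effective diffusivity.

**Example 2.** Write $a=\sigma^2/K\in[1/K,K]$. Suppose that $a$ equals a constant $c$ on an open set $G\subset\mathbb R\times(0,1)$, called the *core*. Fix $\theta\in(0,1)$, a width $h>0$, and values $c',b\in[1/K,K]$.

A *time lamination* replaces $a$ by $c'$ on the new core
$$
G_h=\{(x,t)\in G:\ t/h\in(0,\theta)+\mathbb Z\}
$$
and by $b$ on $G\setminus G_h$. A *space lamination* does the same with $x/h$ in place of $t/h$. In each case we impose a relation on the values and define a factor $\omega$:
$$
\begin{aligned}
&\text{time:}&& c=\theta c'+(1-\theta)b,&&\omega=\theta,\\
&\text{space:}&& 1/c=\theta/c'+(1-\theta)/b,&&\omega=\theta c/c'.
\end{aligned} \tag{7}
$$
Let $\mathcal O(G)=\mathbb E\int_0^1\mathbf 1_G(X(t),t)\,dt$ be the expected occupation time. In the limit $h\to0$, a lamination preserves the law and multiplies the occupation time of the core by $\omega$ (Lemma 5).

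We now alternate the two laminations. Choose either $\beta=1/K$ and $\rho\in(1,K)$, or $\beta=K$ and $\rho\in(1/K,1)$. Set
$$
\theta=\frac{1/\rho-\beta}{\rho-\beta}\in(0,1),\qquad \Psi(z)=\frac1{\theta z+(1-\theta)\beta}. \tag{8}
$$
The map $\Psi$ preserves $[1/K,K]$ and fixes $\rho$. Given an even $n$ and $z_n\in[1/K,K]$, define $z_{j-1}=\Psi(z_j)$ for $j=n,\dots,1$. Let $c_j=1/z_j$ for even $j$ and $c_j=z_j$ for odd $j$.

Start from a core $G_0$ with value $c_0$. Step $j$ produces a core $G_j$ with value $c_j$. It is a time lamination with $b=\beta$ if $j$ is odd, and a space lamination with $b=1/\beta$ if $j$ is even. The relations in Eq. (7) hold at every step, and the product of the factors $\omega$ is
$$
\theta^nz_1z_2\cdots z_n. \tag{9}
$$
Theorem 2 uses $\beta=1/K$, and Theorem 3 uses $\beta=K$.

## 6. Summary and Conclusions

For scalar SDEs with bounded coefficients, ellipticity alone makes the path law Hölder continuous in the coefficients. In the uniform norm, the best exponent valid for all ellipticity ratios is $1/2$. For errors integrated along trajectories, the best exponent is of order $\min\{1,q/K\}$. Passing to the time-decoupled distance improves neither conclusion.

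We have not found the exact value of $\alpha(q,K)$ at a fixed $K$. We also do not know whether a linear bound in the uniform norm holds for $1<K\le3$, or whether $\alpha=\tilde\alpha$.

## References

A. Alfonsi, B. Jourdain, and A. Kohatsu-Higa. Pathwise optimal transport bounds between a one-dimensional diffusion and its Euler scheme. *Ann. Appl. Probab.*, 24, 2014.

K. Astala, D. Faraco, and L. Székelyhidi Jr. Convex integration and the $L^p$ theory of elliptic equations. *Ann. Sc. Norm. Super. Pisa*, 7, 2008.

J. Backhoff-Veraguas, S. Källblad, and B. A. Robinson. Adapted Wasserstein distance between the laws of SDEs. arXiv:2209.03243, 2022.

M. T. Barlow. One dimensional stochastic differential equations with no strong solution. *J. London Math. Soc.*, 26, 1982.

J. Birrell. Sensitivity of SDE solutions to perturbations of the diffusion and drift. arXiv:2606.06231, 2026.

B. Bojarski. Generalized solutions of a system of differential equations of first order and of elliptic type with discontinuous coefficients. *Mat. Sb.*, 43, 1957.

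D. Faraco. Milton's conjecture on the regularity of solutions to isotropic equations. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 20, 2003.

L. Galeati and C. Ling. Stability estimates for singular SDEs and applications. *Electron. J. Probab.*, 28, 2023.

S. Karlin and J. McGregor. Coincidence probabilities. *Pacific J. Math.*, 9, 1959.

J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, 32, 1975.

N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

N. V. Krylov. *Lectures on Elliptic and Parabolic Equations in Sobolev Spaces*. AMS, 2008.

N. V. Krylov. On parabolic equations in one space dimension. *Comm. Partial Differential Equations*, 41, 2016.

K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.*, 24, 1996.

N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa*, 17, 1963.

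T. Nakagawa and R. Suzuki. Pathwise stability for one-dimensional SDEs driven by Brownian motion and a symmetric stable process. arXiv:2608.17540, 2026.

D. W. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

M. Xia, X. Li, Q. Shen, and T. Chou. Squared Wasserstein-2 distance for efficient reconstruction of stochastic differential equations. arXiv:2401.11354, 2024a.

M. Xia, X. Li, Q. Shen, and T. Chou. An efficient Wasserstein-distance approach for reconstructing jump-diffusion processes using parameterized neural networks. arXiv:2406.01653, 2024b.

T. Yamada and S. Watanabe. On the uniqueness of solutions of stochastic differential equations. *J. Math. Kyoto Univ.*, 11, 1971.

## Appendix A. Standard facts and approximation

We use three classical facts about coefficients in $\mathcal C(K,F)$.

- Eq. (1) has a weak solution, which is unique in law and Markov (Stroock and Varadhan, 1979, Section 7.3, together with Girsanov's theorem).
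- Krylov's estimate holds for every Borel $g$ (Krylov, 1980, Chapter 2):
$$
\mathbb E\int_0^1|g(X(t),t)|\,dt\le C(K,F)\|g\|_{L^2(\mathbb R\times(0,1))}. \tag{10}
$$
- Itô's formula holds for continuous functions $\psi$ whose generalized derivatives $\psi_t,\psi_x,\psi_{xx}$ are bounded (Krylov, 1980, Section 2.10).

**Lemma 1.** Let $X_n$ have coefficients in $\mathcal C(K,F)$ and a fixed initial law. Then their laws are tight. Suppose that $X_n\to Y$ in law, that $g_n\to g$ boundedly almost everywhere, and that $\Phi$ is a bounded continuous function of the path. Then
$$
\mathbb E\Big[\Phi(X_n)\int_0^1g_n(X_n(t),t)\,dt\Big]\longrightarrow\mathbb E\Big[\Phi(Y)\int_0^1g(Y(t),t)\,dt\Big].
$$

*Proof.* Bounded coefficients give tightness. Eq. (10) passes to $Y$ for continuous compactly supported functions, and hence for Borel functions. The claim is immediate if $g_n=g$ is continuous. In general, use tightness to restrict to a bounded range of $x$. On that range approximate $g$ in $L^2$ by a continuous function with the same bound, and control the errors by Eq. (10). ∎

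Now extend both pairs of coefficients by $f=0$, $\sigma=1$ outside $[0,1]$ and mollify them in $(x,t)$. The mollified coefficients stay in $\mathcal C(K,F)$. By Lemma 1, every limit of their laws solves the original martingale problem, so the laws converge.

Lemma 1 also gives convergence of $\mathcal E_q$ for finite $q$, and mollification does not increase $\mathcal E_\infty$. Both $W_2$ and $\tilde W_2$ are lower semicontinuous under weak convergence. Thus any bound as in Definition 2 or Theorem 3 extends from smooth coefficients to Borel coefficients.

The same holds for Eq. (2). The couplings of the mollified equations are tight, and the bounds pass to any limit point by Fatou's lemma.

## Appendix B. Proof of Theorem 1

By Appendix A, we may assume that the coefficients are smooth with bounded derivatives. The transition densities $p(s,x;t,y)$ and $\hat p(s,x;t,y)$ are then positive and continuous. Unless otherwise indicated, $C$ depends only on $K,F,m$.

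Let $S$ be the Fourier multiplier on $\mathbb R^2$ that sends $v_t+\frac K2v_{xx}$ to $v_t-\frac K2v_{xx}$. Its symbol has modulus one, so $\|S\|_{L^2\to L^2}=1$. It is bounded on $L^4$ by the Calderón–Zygmund estimate for the heat equation (Krylov, 2008, Chapter 4). By scaling, its norm there does not depend on $K$. Set
$$
A=\max\{e,\|S\|_{L^4\to L^4}\},\qquad r=2+\frac1{K\log A},\qquad C_0=2+2\log A .
$$
The Riesz–Thorin theorem gives
$$
\|S\|_{L^r\to L^r}\le A^{2-4/r}\le A^{r-2}=e^{1/K}. \tag{11}
$$

It suffices to prove Eq. (2) for $q=C_0K$. Larger $q$ follow from Jensen's inequality. For smaller $q$, the bound $\delta\le2F+K$ gives $\mathcal E_{C_0K}\le(2F+K)\mathcal E_q^{q/(C_0K)}$. So fix $q=C_0K$. Since $q-1>2K\log A$, we have
$$
q\ge4,\qquad \frac1q+\frac2r<1. \tag{12}
$$

**Lemma 2.** Let $1\le\sigma\le K$ and $|b|,|c|\le N$. Suppose that $v,v_t,v_x,v_{xx}\in L^r(\mathbb R\times(0,1))$ and $v(\cdot,1)=0$. Put $g=v_t+\frac12\sigma^2v_{xx}+bv_x+cv$. Then
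$$
\|v\|_r+\|v_x\|_r+\|v_{xx}\|_r\le C(K,N)\|g\|_r .
$$

*Proof.* Work on the strip $Q_s=\mathbb R\times(s,1)$. Let $H=v_t+\frac K2v_{xx}$ on $Q_s$, extended by zero. Since $v(\cdot,1)=0$, Duhamel's formula gives $SH=v_t-\frac K2v_{xx}$ on $Q_s$. With $a=\sigma^2/K$, it follows that
$$
H=\frac2{1+a}\Big(v_t+\frac{\sigma^2}2v_{xx}\Big)+\frac{a-1}{a+1}SH\quad\text{on }Q_s,\qquad
\Big|\frac{a-1}{a+1}\Big|\le\frac{K-1}{K+1}\le e^{-2/K}.
$$
By Eq. (11), the last term has $L^r$ norm at most $e^{-1/K}\|H\|_r$ and can be absorbed. Both $v_t$ and $v_{xx}$ are linear combinations of $H$ and $SH$. Using $\|v_x\|_r\le\eta\|v_{xx}\|_r+C_\eta\|v\|_r$ with small $\eta$, we obtain
$$
\|v_t\|_{L^r(Q_s)}+\|v_x\|_{L^r(Q_s)}+\|v_{xx}\|_{L^r(Q_s)}\le C(K,N)\big(\|g\|_r+\|v\|_{L^r(Q_s)}\big).
$$
Finally, $\|v(\cdot,s)\|_{L^r(\mathbb R)}^r\le\|v_t\|_{L^r(Q_s)}^r$, so Gronwall's inequality in $s$ removes the last term. ∎

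For $0<\tau\le1$, define
$$
w(z)=\Big(1+\frac{|z|}{\sqrt\tau}\Big)^m,\qquad
D(s,x;t)=\int w(y-x)\,|p-\hat p|(s,x;t,y)\,dy,
$$
$$
R(s,x)=\Big(\mathbb E_{s,x}\int_s^1\delta(X(t),t)^q\,dt\Big)^{1/q}.
$$
The Markov property gives $\mathbb E\,R(s,X(s))^q\le\mathcal E_q^q$. We have $w(z+z')\le w(z)w(z')$ and $w(z+z')\le C(w(z)+w(z'))$. If $Z$ is an increment of either process over a time at most $\tau$, then each moment of $w(Z)$ is bounded uniformly in $\tau$ and the starting point.

**Lemma 3.** For all $s$ and $x$,
$$
\int_s^{(s+\tau)\wedge1}D(s,x;t)\,dt\le C\tau^{1-1/q}R(s,x).
$$

*Proof.* The change of variables $(y,t)\mapsto((y-x)/\sqrt\tau,(t-s)/\tau)$ preserves the values of the diffusion coefficients and multiplies the drifts by $\sqrt\tau\le1$. So it suffices to treat $s=x=0$ and $\tau=1$, on a time interval $(0,t_1)$ with $t_1\le1$.

Take $\varphi\in C_c^\infty(\mathbb R\times(0,t_1))$ with $|\varphi(y,t)|\le w(y)$. Let $L,\hat L$ be the two generators, and solve
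$$
\psi_t+\hat L\psi=-\varphi,\qquad \psi(\cdot,t_1)=0.
$$
The solution is smooth and decays rapidly in space, together with its derivatives. Itô's formula along $X$ gives
$$
\iint\varphi\,(p-\hat p)\,dy\,dt=\mathbb E\int_0^{t_1}(L-\hat L)\psi\,dt
\le K\,\mathbb E\int_0^{t_1}\delta\,\big(|\psi_y|+|\psi_{yy}|\big)\,dt, \tag{13}
$$
where the integrands are evaluated at $(X(t),t)$.

The function $v=\psi/\cosh y$, extended by zero after $t_1$, satisfies
$$
v_t+\tfrac12\hat\sigma^2v_{yy}+(\hat\sigma^2\tanh y+\hat f)v_y+(\tfrac12\hat\sigma^2+\hat f\tanh y)v=-\varphi/\cosh y .
$$
By Lemma 2, the function $M=(|\psi_y|+|\psi_{yy}|)/\cosh y$ satisfies $\|M\|_r\le C$.

By Eq. (12), there is a finite $k$ with $1/q+2/r+1/k=1$. Hölder's inequality bounds the right side of Eq. (13) by
$$
K\Big(\mathbb E\int_0^{t_1}\delta^q dt\Big)^{1/q}\Big(\mathbb E\int_0^{t_1}M^{r/2}dt\Big)^{2/r}\Big(\mathbb E\int_0^{t_1}\cosh^kX(t)\,dt\Big)^{1/k}.
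$$
The factor containing $M$ is at most $C\|M\|_r$ by Eq. (10). The last factor is bounded because the coefficients are bounded. Taking the supremum over $\varphi$ proves the lemma. ∎

**Lemma 4.** If $s<u<t\le(s+\tau)\wedge 1$, then for all $x,y$,
$$
\mathbb E\big[w(X(u)-x)\mid X(s)=x,\ X(t)=y\big]\le C\,w(y-x).
$$
The same holds for $\hat X$.

*Proof.* For fixed times and $x<x'$, $z<z'$, the transition density satisfies
$$
p(x,z)p(x',z')\ge p(x,z')p(x',z).
$$
This is the inequality of Karlin and McGregor (1959). It follows by exchanging two independent copies of the process at their first meeting, an argument that allows time-dependent coefficients.

The bridge density of $X(u)$ is proportional to $p(s,x;u,z)p(u,z;t,y)$. By the inequality above, it increases in likelihood-ratio order, and hence stochastically, with each of $x$ and $y$.

Put $x'=\max\{x,y\}+(F+2K)\sqrt\tau$. Chebyshev's inequality gives $\mathbb P_{s,x'}(X(t)\ge y)\ge3/4$. Therefore
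$$
\mathbb E\big[(X(u)-x')_+^m\mid X(s)=x,X(t)=y\big]
\le\mathbb E_{s,x'}\big[(X(u)-x')_+^m\mid X(t)\ge y\big]\le C\tau^{m/2}.
$$
The symmetric argument controls deviations below $\min\{x,y\}-(F+2K)\sqrt\tau$. ∎

**The coupling.** Let $T_1,T_2,\dots$ be independent uniform times in $(0,1)$, and condition on them. Draw $X(0)=\hat X(0)$ from the initial law.

At step $n$, let $I_n=(s,t)$ be the component of $(0,1)\setminus\{T_1,\dots,T_{n-1}\}$ that contains $u=T_n$. Put $x=X(s)$ and, if $t<1$, put $y=X(t)$. Under $\mu$, the conditional density of $X(u)$ given the values already revealed is
$$
k(z)=\frac{p(s,x;u,z)\,p(u,z;t,y)}{p(s,x;t,y)}\quad(t<1),\qquad k(z)=p(s,x;u,z)\quad(t=1).
$$
Define $\hat k$ in the same way from $\hat p$ and the revealed values of $\hat X$. Draw $(X(u),\hat X(u))$ from a maximal coupling of $k$ and $\hat k$. On the event that the two values differ, their subprobability densities are $(k-\hat k)_+$ and $(\hat k-k)_+$.

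Each process is sampled from its own conditional laws on a dense set of times. The samples therefore extend to continuous paths with laws $\mu$ and $\hat\mu$. Moreover, given everything revealed through step $n$, each path has its own law conditioned on its own revealed values. The construction does not depend on $m$ or $q$.

Let $B_n$ be the event that the paths agree at the revealed endpoints of $I_n$ and differ at $T_n$. We claim that
$$
\int_0^1|X-\hat X|^m\le\sum_{n\ge1}\mathbf 1_{B_n}\int_{I_n}|X-\hat X|^m. \tag{14}
$$
Suppose the paths differ at a time $t_0\in(0,1)\setminus\{T_1,T_2,\dots\}$. The times $T_n$ with $t_0\in I_n$ converge to $t_0$, so the paths differ at one of them. Take the first such $n$. Each revealed endpoint of $I_n$ is either $0$ or an earlier $T_j$ with $t_0\in I_j$. Thus $B_n$ occurs, which proves Eq. (14).

**The cost of one step.** Let $\tau\in\{1,\frac12,\frac14,\dots\}$ satisfy $\tau/2<t-s\le\tau$. Suppose first that $t<1$, and write $z=X(u)$, $\hat z=\hat X(u)$. On $B_n$, apply Lemma 4 to each path on $(s,u)$ and on $(u,t)$. The conditional expectation of $\int_{I_n}|X-\hat X|^m$ after step $n$ is then at most
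$$
C\tau^{1+m/2}\big[w(z-x)+w(\hat z-x)+w(y-x)\big].
$$
Consequently, given the times, the $n$th term in Eq. (14) has expectation at most $C\tau^{1+m/2}J(s,u,t)$, where
$$
J(s,u,t)=\mathbb E\iint\big[w(z-x)+w(y-x)\big]\,p(s,x;t,y)\,|k(z)-\hat k(z)|\,dz\,dy\,\Big|_{x=X(s)} .
$$
Here $k$ and $\hat k$ have the same endpoints $x,y$. If $t=1$, the same bound holds with $J(s,u,1)=\mathbb E\,D(s,X(s);u)$.

For $t<1$, abbreviate the three transition densities in the definition of $k$ by $p_{su},p_{ut},p_{st}$. Then
$$
p_{st}|k-\hat k|\le|p_{su}-\hat p_{su}|\,\hat p_{ut}+p_{su}\,|p_{ut}-\hat p_{ut}|+\hat k\,|p_{st}-\hat p_{st}|.
$$
Use $w(y-x)\le w(z-x)w(y-z)$ in the first two terms and Lemma 4 in the third. This gives
$$
J(s,u,t)\le C\,\mathbb E\Big[D(s,X(s);u)+w\big(X(u)-X(s)\big)D(u,X(u);t)+D(s,X(s);t)\Big].
$$
Integrate each $D$ in its last argument by Lemma 3, and apply Hölder's inequality to the middle term. The remaining time variable ranges over an interval of length at most $\tau$. For each fixed $s$ we obtain
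$$
\iint_{s<u<t<(s+\tau)\wedge1}J(s,u,t)\,du\,dt\le C\tau^{2-1/q}\mathcal E_q. \tag{15}
$$
If $1-s\le\tau$, Lemma 3 also gives
$$
\int_s^1J(s,u,1)\,du\le C\tau^{1-1/q}\mathcal E_q. \tag{16}
$$

**Summation over the steps.** Write $\ell=t-s$. On $0<s<u<t<1$, the triple at step $n\geq3$ has density $(n-1)(n-2)(1-\ell)^{n-3}$. If exactly one endpoint is $0$ or $1$, the density of the other two variables at step $n\geq2$ is $(n-1)(1-\ell)^{n-2}$. Summing over $n$ and using Eqs. (15) and (16) gives the following bounds.

| Interval | Sum over $n$ of the laws of $(s,u,t)$ | Bound on the integral of $J$ over $\tau/2<\ell\le\tau$ |
|---|---|---|
| $s>0,\ t<1$ | $2\ell^{-3}\,ds\,du\,dt$ | $C\tau^{-1-1/q}\mathcal E_q$ |
| $s=0,\ t<1$ | $\ell^{-2}\,du\,dt$ | $C\tau^{-1/q}\mathcal E_q$ |
| $s>0,\ t=1$ | $\ell^{-2}\,ds\,du$ | $C\tau^{-1/q}\mathcal E_q$ |
| $s=0,\ t=1$ | $du$ | $C\mathcal E_q$, only for $\tau=1$ |

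Multiplying by $\tau^{1+m/2}$ and summing over dyadic $\tau$, we conclude that
$$
\mathbb E\int_0^1|X-\hat X|^m\,dt\le C\mathcal E_q\sum_{j\ge0}2^{-j(m/2-1/q)}.
$$
The series converges because $m\ge1$ and $q\ge4$. This proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2

The first inequality in Eq. (4) is Theorem 1 with $m=2$. The second follows from $\tilde W_2\le W_2$. For the third, we analyze the two examples.

**Proof of Eq. (6).** For $t\le1/2$ the marginals are Gaussian, and $W_2(\mu_v(t),\mu_{\hat v}(t))=\sqrt t\,|\sqrt v-\sqrt{\hat v}|$. This gives the lower bound with exponent $1$. It remains to obtain the exponent $1/2+4/(K-1)$.

Put $d=K-1$ and $\gamma=d/4$, and define
$$
U(y)=\begin{cases}1+\dfrac d2\Big(1-\dfrac{y^2}{2K}\Big),& y^2\le2K,\\[6pt] (2K/y^2)^{d/2},& y^2>2K.\end{cases}
$$
This function is positive, bounded and $C^1$, with bounded second derivative. For $t\in(1/2,1)$, let $s=1-t$, $y=x/\sqrt s$ and $V(x,t)=s^{-\gamma}U(y)$. Then
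$$
2s^{\gamma+1}\big(V_t+\tfrac12\sigma_v^2V_{xx}\big)=2\gamma U+yU'+\sigma_v^2U''.
$$
For $y^2<2K$, the right side is at most $d(K+1)/4-dK/2\le0$. For $y^2>2K$, it equals $(d/2-d+dK/y^2)U\le0$.

Thus $V(X(t),t)$ is a supermartingale on $[1/2,1)$, and $\mathbb E\,U(X(t)/\sqrt s)\le Cs^\gamma$. For every $N>0$, it follows that
$$
\mathbb P\big(|X(t)|\le N\sqrt s\big)\le C_Ns^\gamma, \tag{17}
$$
uniformly in $X(1/2)$. By Chebyshev's inequality, $\mathbb P(X(1)=0)\le C_Ns^\gamma+K^2/N^2$. Letting $s\to0$ and then $N\to\infty$ shows that $X(1)\ne0$ almost surely.

The functions $g_t(y)=\mathbb P_{1/2,y}(X(t)>0)$ therefore converge pointwise to $g_1$ as $t\to1$. They do not depend on $v$, and $g_1$ has limits $0$ and $1$ at $-\infty$ and $+\infty$. With $Z$ standard normal, set
$$
P_t(v,x)=\mathbb E\,g_t\big(x+\sqrt{v/2}\,Z\big).
$$
This is the probability that $X(t)>0$ under $\mu_v$ started at $x$.

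The function $P_1(v,\cdot)$ is smooth, bounded and nonconstant, and $\partial_vP_1=\frac14\partial_x^2P_1$. Hence there is an $x_0$ with $\partial_vP_1(v,x_0)\ne0$. Differentiating the Gaussian density and using dominated convergence, we see that $\partial_vP_t(v',x_0)\to\partial_vP_1(v,x_0)$ as $(t,v')\to(1,v)$. So for $t$ near $1$ and small $\varepsilon=|v-\hat v|$,
$$
|P_t(v,x_0)-P_t(\hat v,x_0)|\ge c_*\varepsilon
$$
with a constant $c_*>0$.

In any coupling of the time-$t$ marginals, exactly one of $X(t),\hat X(t)$ is therefore positive with probability at least $c_*\varepsilon$. Let $s_\varepsilon=(c_*\varepsilon/(2C_1))^{1/\gamma}$, where $C_1$ is the constant in Eq. (17) for $N=1$. For $s\le s_\varepsilon$, it follows that $|X(t)-\hat X(t)|\ge\sqrt s$ with probability at least $c_*\varepsilon/2$. Hence
$$
\tilde W_2^2(\mu_v,\mu_{\hat v})\ge\int_0^{s_\varepsilon}\frac{c_*\varepsilon}2\,s\,ds=c\,\varepsilon^{1+8/(K-1)}.
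$$
This proves Eq. (6). ∎

In Example 1 we have $\mathcal E_q\le|v-\hat v|$. Thus Eq. (6) gives $\tilde\alpha(q,K)\le\kappa(K)$ for every $q$. The remaining factor in Eq. (4) comes from lamination.

**Lemma 5.** Consider a single lamination satisfying Eq. (7), with a fixed initial law. Let $X_h$ be the laminated process and $\mathcal O_h$ its expected occupation time. As $h\to0$, we have $X_h\to X$ in law and $\mathcal O_h(G_h)\to\omega\,\mathcal O(G)$.

*Proof.* Let $a_h$ be the laminated coefficient. On $G$ it equals $\bar a(x/h)$ or $\bar a(t/h)$, where $\bar a=c'\zeta+b(1-\zeta)$ and $\zeta$ is the indicator of $(0,\theta)+\mathbb Z$. Take $\varphi\in C_c^\infty(G)$ and a bounded $1$-periodic function $g$ of mean zero.

For a space lamination, apply Itô's formula to $h^2\varphi(x,t)\Gamma(x/h)$, where $\Gamma$ is periodic and $\Gamma''=g$. For a time lamination, apply it to $h\varphi(x,t)\Gamma(t/h)$, where $\Gamma'=g$. We obtain, respectively,
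$$
\int_0^1(\varphi a_h)(X_h(t),t)\,g(X_h(t)/h)\,dt\to0,\qquad
\int_0^1\varphi(X_h(t),t)\,g(t/h)\,dt\to0
$$
in $L^1$. By Eq. (10) and tightness, these limits extend to every bounded Borel $\varphi$ that vanishes outside $G$.

In the space case, choose $g=1-c/\bar a$ and $g=(\zeta-\omega)/\bar a$. In the time case, choose $g=\bar a-c$ and $g=\zeta-\omega$. All four have mean zero by Eq. (7). Thus, for every bounded Borel $\varphi$,
$$
\int_0^1\big(\varphi\,(a_h-a)\big)(X_h(t),t)\,dt\to0,\qquad
\int_0^1(\mathbf 1_{G_h}-\omega\mathbf 1_G)(X_h(t),t)\,dt\to0
$$
in $L^1$. The first limit and Lemma 1 show that every limit point of $X_h$ solves the martingale problem for $X$. Uniqueness gives convergence in law. The second limit and Lemma 1 give convergence of the occupation times. ∎

**Conclusion of the proof.** Let $q<\infty$. Use Example 2 with $\beta=1/K$ and $\rho\in(1,K)$. By Eq. (8),
$$
\theta\rho=\frac{K-\rho}{K\rho-1}<1,\qquad \lambda:=\theta\rho^2<1,\qquad \Psi(z)-\rho=-\theta\rho\,\Psi(z)(z-\rho).
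$$
Consider the sequence $z_j\equiv\rho$ and the sequence $\hat z_j$ generated by $\hat z_n=\rho+\eta$. Here $\eta>0$ is small and independent of $n$.

Since $|\Psi'(\rho)|=\lambda<1$, the differences $|\hat z_j-\rho|$ decay geometrically in $n-j$. Their sum is therefore bounded independently of $n$. Together with the identity for $\Psi(z)-\rho$, this yields
$$
|\hat z_0-\rho|\asymp\lambda^n,\qquad \hat z_1\cdots\hat z_n\asymp\rho^n, \tag{18}
$$
with constants independent of $n$.

Start from Example 1 with $v=K/\rho$, $\hat v=K/\hat z_0$, and the starting point $x_0$ associated with $v$. For large even $n$, Eqs. (6) and (18) give $\tilde W_2\ge c\lambda^{n\kappa(K)}$. On $G_0=\mathbb R\times(0,1/2)$, the two normalized coefficients equal $1/z_0$ and $1/\hat z_0$.

Apply the $n$ laminations of Example 2 to both coefficients, using the same widths for both. By Lemma 5 and lower semicontinuity of $\tilde W_2$, the widths can be chosen successively so that each step has two properties:

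- it retains at least the fraction $2^{-1/n}$ of $\tilde W_2$;
- both occupation times of the new core are within a factor $2^{1/n}$ of their limits.

The final coefficients agree outside $G_n$. By Eqs. (9) and (18), both processes spend expected time at most $C(\theta\rho)^n$ in $G_n$. The final pair therefore satisfies
$$
\tilde W_2\ge c\,\lambda^{n\kappa(K)},\qquad \mathcal E_q\le C(\theta\rho)^{n/q}.
$$
Letting $n\to\infty$ gives
$$
\tilde\alpha(q,K)\le\kappa(K)\,q\,\frac{\log(\theta\rho^2)}{\log(\theta\rho)}.
$$
Both logarithms vanish at $\rho=1$. Their derivatives there are $-2/(K-1)$ and $-(K+1)/(K-1)$, respectively. Letting $\rho\downarrow1$, we obtain $\tilde\alpha(q,K)\le\kappa(K)\,2q/(K+1)$. This proves Theorem 2. ∎

## Appendix D. Proof of Theorem 3

Use Example 2 with $\beta=K$ and $z_j\equiv\rho$, so that $\theta=(K-1/\rho)/(K-\rho)$. The function $\log(\theta/\rho)$ vanishes at $\rho=1$, and its derivative there is $(3-K)/(K-1)<0$. We can therefore fix $\rho\in(1/K,1)$ with $\theta>\rho$.

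For small $\varepsilon\ge0$, let $X_\varepsilon$ start at $0$ and have normalized coefficient $a=1+\varepsilon$ for $t\le1/2$. For $t>1/2$, its coefficient will not depend on $\varepsilon$. Initially it equals $1/\rho$, and we shall laminate it on $G_0=(1,2)\times(1/2,1)$.

Write $P_\varepsilon(x,t)=\mathbb P(X_\varepsilon(t)\le x)$. The Gaussian density of $X_\varepsilon(1/2)$ is differentiable in $\varepsilon$ as an element of $L^1$. Hence, uniformly in $x$ and $t>1/2$,
$$
P_\varepsilon=P_0+\varepsilon\dot P+o(\varepsilon),\qquad
\dot P(x,t)=\mathbb E\Big[\Big(\frac{X_0(1/2)^2}{K}-\frac12\Big)\mathbf 1_{\{X_0(t)\le x\}}\Big]. \tag{19}
$$
Before lamination, $X_\varepsilon(t)$ is a centered Gaussian whose variance increases linearly with $\varepsilon$. Thus $\dot P<0$ on $G_0$, and $J_0:=\big|\iint_{G_0}\dot P\big|>0$.

Consider one lamination of a core $G\subset G_0$, and let $h\to0$. The law of $X_0(1/2)$ is unchanged, and the path laws converge by Lemma 5. By Eq. (19), the new function $\dot P_h$ converges boundedly to $\dot P$ at every $(x,t)$ for which $x$ is not an atom of $X_0(t)$. This covers almost every $(x,t)$. Also, $\mathbf 1_{G_h}\to\theta\mathbf 1_G$ weakly-$*$ in $L^\infty$. Hence
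$$
\iint_{G_h}\dot P_h\longrightarrow\theta\iint_G\dot P .
$$
Combine this with Lemma 5, Eq. (9), and the bound $\mathcal O(G_0)\le1/2$. For each even $n$, we can choose the widths so that the final coefficient satisfies
$$
\Big|\iint_{G_n}\dot P\Big|\ge\tfrac12J_0\theta^n,\qquad \mathcal O(G_n)\le(\theta\rho)^n,
$$
where $\mathcal O$ refers to $X_0$.

Fix this coefficient. Choose $\varphi\in C_c^\infty(G_n)$ with $0\le\varphi\le1$ and $|\iint\varphi\dot P|\ge\frac14J_0\theta^n$, and put $H(x,t)=\int_{-\infty}^x\varphi(y,t)\,dy$. Then
$$
\int\varphi\,(P_\varepsilon-P_0)\,dx=\mathbb E\,H(X_0(t),t)-\mathbb E\,H(X_\varepsilon(t),t).
$$
Let $d_\varepsilon$ be the time-decoupled distance between the laws of $X_0$ and $X_\varepsilon$. At each $t$, use an optimal coupling of the marginals and expand $H$ around $X_0(t)$. Taylor's formula and the Cauchy–Schwarz inequality give
$$
\Big|\iint\varphi\,(P_\varepsilon-P_0)\Big|\le\mathcal O(G_n)^{1/2}d_\varepsilon+\tfrac12\|\varphi_x\|_\infty d_\varepsilon^2 .
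$$

Suppose the linear bound held with a constant $C$. The diffusion coefficients of $X_0$ and $X_\varepsilon$ differ by at most $\sqrt K\varepsilon$, so $d_\varepsilon\le C\sqrt K\varepsilon$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives
$$
\tfrac14J_0\theta^n\le C\sqrt K\,(\theta\rho)^{n/2}.
$$
Since $\theta>\rho$, this fails for large $n$. By Appendix A, the bound cannot hold for all smooth coefficients either. This proves Theorem 3. ∎
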